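\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gap}{gap}

\title{Calibration Errors as Jumps: A Short Proof that\\
Three Types of Calibration Coincide for Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A forecast can be called calibrated because it comes true on average, or because its users correctly anticipate their losses.
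Derr, Finocchiaro and Williamson showed that, for binary outcomes and finitely many forecast values, the two demands are equivalent even if all users have cost-weighted misclassification losses.
They also showed that for any finite outcome set both demands follow from a third one, distribution calibration.
Their proof of the equivalence rests on three lemmas and a case distinction.
We replace it by one observation.
As a function of the cost parameter, the error of the loss estimate is a sawtooth, and its jumps are the calibration errors.
We also reprove the implications from distribution calibration, perfect and approximate, with the original constants.
Finally, two more inequalities extend the binary equivalence to all measurable predictors.
\end{abstract}

\section{Introduction}
The many definitions of calibration differ in what they promise to the user of a forecast.
\citet{derr2025} sort them into three types.
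\emph{$\Gamma$-calibration} \citep{noarov2023,gneiting2023} promises that a forecasted property $\Gamma$ of the outcome distribution comes true.
\emph{Decision calibration}, adapted from \citet{zhao2021}, promises that a decision maker who acts on the forecast estimates their average loss correctly.
\emph{Distribution calibration} promises that forecasts and outcomes agree on average, given the forecasted value of a property.

The central result connecting the three types \citep[Contribution~2]{derr2025} has two halves.
For finite outcome sets, distribution calibration implies the other two types.
For binary outcome sets, with the mean as the property and cost-weighted misclassification losses as the losses, all three coincide.
The first half is a matter of linearity and convexity.
The second half contains the converse implication, and most of the work.
So we ask: \textbf{Where in the loss estimates does a calibration error show up?}
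It shows up as a discontinuity.

This note does the following:
\begin{enumerate}
    \item We prove the binary equivalence from a single formula, with no auxiliary lemma (Theorem~\ref{thm:binary}). An approximate version can be read off the same formula (Corollary~\ref{cor:approx}).
    \item We prove the four implications from distribution calibration together (Theorem~\ref{thm:parent}). Here the ideas are those of \citet{derr2025}, and only the presentation is shorter.
    \item We remove the assumption of finitely many forecast values from the binary equivalence (Proposition~\ref{prop:general}).
\end{enumerate}
The results of \citet{derr2025} that stay within one type, on swap regret and inheritance, are not our subject.

The only earlier proof of the exact binary statement that we know is the one in \citep[Section~6 and Appendix~G]{derr2025}.
It first shows that the predictor is unbiased overall, using one of two lemmas according to whether $0$ is a forecast value.
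A third lemma deduces unbiasedness on either side of every threshold, and neighbouring thresholds are then compared.
Related equivalences start from richer families of decision problems.
\citet[Theorem~1]{zhao2021} and \citet[Proposition~H.3]{nguyenhien2026} let the loss and the decision rule vary independently, and \citet[Theorem~1]{okoroafor2025} use all bounded losses.
In those settings overall unbiasedness is an instance of the hypothesis.
For cost-weighted losses it is not (see Appendix~\ref{app:weaker}).
Our proof is shorter because it never needs to establish it.

Two of our ingredients are known.
\citet{gopalan2023} write the error of a loss estimate as a weighted average of the residual $Y - f(X)$, and a form of this identity appears in the proof of \citet{derr2025}.
The realized cost-weighted loss, as a function of the cost parameter, is the Brier curve of \citet{hernandez2011} and the Murphy diagram of \citet{ehm2016}.
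It is familiar from that literature that such curves can jump at forecast values.
What we add is the use of these jumps to prove the equivalence.

\section{A Motivating Example}
\label{sec:example}
A forecaster announces the rain probabilities $\frac14$ and $\frac34$ equally often.
It rains on half of the days of the first kind and on all days of the second kind.
A user with parameter $q$ pays $q$ for carrying an umbrella on a dry day and $1-q$ for getting wet.
This user takes the umbrella when the forecast exceeds $q$.

Compare the user with $q = \frac14$ to a user with $q$ just below $\frac14$.
Their costs are almost the same, and they act differently only when the forecast is $\frac14$.
On those days both expect to lose about $\frac{3}{16}$.
In fact the first loses $\frac38$ on average and the second about $\frac18$, so their overall estimates cannot both be correct.
The difference $\frac38 - \frac18$ is exactly the calibration error $\frac12 - \frac14$ on those days.
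The proof of Theorem~\ref{thm:binary} makes this comparison at every forecast value.

\section{Formal Setup}
\label{sec:setup}
The definitions are those of \citet{derr2025}, written with random variables.

\paragraph{Data and Predictors}
The pair $(X,Y)$ has an arbitrary distribution on $\X \times \Y$, where $\Y$ is finite.
We regard distributions on $\Y$ as vectors in $\mathbb{R}^{\Y}$ and write $e_y$ for the point mass at $y$.
A predictor is a measurable map $f \colon \X \to \cP$, where $\cP \subseteq \Delta(\Y)$, and $F \coloneqq f(X)$ is its forecast.
The indicator of an event $A$ is $\ind{A}$.
Statements about conditional expectations hold almost surely.\footnote{If $\im f$ is finite, this means that they hold for every conditioning value of positive probability. These are the values for which the conditional distributions in \citep[Section~3]{derr2025} are defined.}

\paragraph{Properties and Losses}
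A \emph{property} is a measurable map $\Gamma \colon \cP \to \R$ into a metric space $(\R,m)$.
Lipschitz continuity of $\Gamma$ refers to the total variation distance on $\cP$.
A measurable loss $\ell \colon \Y \times \R \to \mathbb{R}$ \emph{elicits} $\Gamma$ if $\Gamma(p)$ minimizes $\gamma \mapsto \langle p, \ell(\cdot,\gamma)\rangle$ for every $p \in \cP$.
Each loss is considered together with the property it elicits, which fixes how ties are broken.

\begin{definition}[The Three Types]
\label{def:types}
Given a predictor $f$ and a property $\Gamma$, let
\[
    G \coloneqq \Gamma(F), \qquad P \coloneqq \E[e_Y \mid G], \qquad Q \coloneqq \E[F \mid G].
\]
Thus $P$ is the true and $Q$ the average forecasted outcome distribution given $G$.
Let $\alpha \colon \R \to [0,\infty)$ be measurable and $\beta \ge 0$.
\begin{enumerate}[(i)]
    \item $f$ is \emph{$\alpha$-approximately distribution calibrated with respect to $\Gamma$} if $\|P - Q\|_\infty \le \alpha(G)$.
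    \item $\Gamma \circ f$ is \emph{$\alpha$-approximately $\Gamma$-calibrated} if $m(\Gamma(P), G) \le \alpha(G)$.
    \item $f$ is \emph{$\beta$-approximately decision calibrated} for a set of losses $\cL$ if $|\gap(\ell)| \le \beta$ for all $\ell \in \cL$. Here $\ell$ elicits $\Gamma_\ell$, and
    \[
        \gap(\ell) \coloneqq \E\Big[\ell(Y, \Gamma_\ell(F)) - \E_{\hat Y \sim F}\big[\ell(\hat Y, \Gamma_\ell(F))\big]\Big].
    \]
\end{enumerate}
We drop the word ``approximately'' if $\alpha = 0$, respectively $\beta = 0$.\footnote{As in the original definitions, (ii) presupposes that $P$ lies in the domain of $\Gamma$, and (iii) presupposes that the integrand is integrable.}
\end{definition}

\section{The Three Types Coincide for Binary Outcomes}
\label{sec:binary}
Let $\Y = \{0,1\}$ and identify a distribution with its mean, so that $F \in [0,1]$.
If $\Gamma$ is the mean, then $G = Q = F$ and $P = \E[Y \mid F]$.
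Hence distribution calibration and $\Gamma$-calibration both say that
\[
    \E[Y \mid F] = F.
\]
In this case we call $f$ \emph{calibrated}.
The third type enters through the following losses.

\begin{definition}[Simple Losses \citep{derr2025}]
For $q \in [0,1]$, the \emph{simple loss} $\ell_q$ on the actions $\{a,b\}$ is
\[
    \ell_q(y,a) \coloneqq q(1-y), \qquad \ell_q(y,b) \coloneqq (1-q)y.
\]
It elicits the property $\Gamma_q$ given by $\Gamma_q(v) = a$ for $v > q$ and $\Gamma_q(v) = b$ for $v \le q$.
We write $L(q) \coloneqq \gap(\ell_q)$.
\end{definition}

\subsection{Precise Loss Estimation is Equivalent to Calibration}

\begin{theorem}[Binary Equivalence {\citep[Section~6]{derr2025}}]
\label{thm:binary}
Let $\Y = \{0,1\}$ and let $f \colon \X \to [0,1]$ be a predictor with $|\im f| < \infty$.
Then $f$ is calibrated if and only if it is decision calibrated for $\{\ell_q \colon q \in [0,1]\}$.
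\end{theorem}
\begin{proof}
For $v \in [0,1]$ put $r_v \coloneqq \E[(Y - v)\ind{F = v}]$, so that $f$ is calibrated exactly when all $r_v$ vanish.
The map $y \mapsto \ell_q(y, \Gamma_q(v))$ is affine with slope $\ind{v \le q} - q$.
On the event $F = v$, the realized loss minus the estimated loss is therefore $Y - v$ times this slope.
Hence
\begin{equation}
\label{eq:sawtooth}
    L(q) = \sum_{v \in \im f} r_v \big(\ind{v \le q} - q\big).
\end{equation}
If all $r_v$ vanish, so does $L$.
Conversely, \eqref{eq:sawtooth} shows that $L(0) = r_0$ and that $L$ has the jump $L(v) - \lim_{q \uparrow v} L(q) = r_v$ at each $v \in (0,1]$.
So if $L$ vanishes, all $r_v$ do.
\end{proof}

The overall bias $\sum_v r_v$ enters \eqref{eq:sawtooth} as the coefficient of $-q$.
That term is continuous and does not affect the jumps, which is why the bias need not be shown to vanish first.

\subsection{The Equivalence Extends to the Approximate Case}
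A function that stays small has small jumps.
This gives a quantitative version of Theorem~\ref{thm:binary}.

\begin{corollary}[Approximate Binary Equivalence]
\label{cor:approx}
Let $f$ be as in Theorem~\ref{thm:binary} and put $\beta \coloneqq \sup_{q \in [0,1]} |L(q)|$.
Then $\beta \le \E\big|\E[Y \mid F] - F\big|$.
Conversely, whenever $\Pr(F = v) > 0$,
\[
    \big|\E[Y \mid F = v] - v\big| \le \frac{2\beta}{\Pr(F = v)}.
\]
\end{corollary}
\begin{proof}
The two claims read $\beta \le \sum_v |r_v|$ and $|r_v| \le 2\beta$.
The first follows from \eqref{eq:sawtooth} and $|\ind{v \le q} - q| \le 1$.
The second holds because $r_v$ is either a value or a jump of $L$.
\end{proof}

The factor $2$ is attained in Section~\ref{sec:example}, where $r_{1/4} = r_{3/4} = \frac18$ and $\beta = \frac{1}{16}$.

\section{Distribution Calibration Implies the Other Two Types}
\label{sec:parent}
We return to an arbitrary finite outcome set.
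The next theorem collects the four propositions in \citep[Sections~5.1 and~6.1]{derr2025}; part (b) goes back to \citet{zhao2021}.
Each conclusion would hold perfectly if $P$ were equal to $Q$, and distribution calibration bounds the difference.

\begin{theorem}[Implications of Distribution Calibration \citep{derr2025}]
\label{thm:parent}
Let $\Y$ be finite and let $f \colon \X \to \cP$ be $\alpha$-approximately distribution calibrated with respect to $\Gamma$.
\begin{enumerate}[(a)]
    \item Suppose that $\Gamma$ has convex level sets and $|\im f| < \infty$.
    If $\alpha = 0$, then $\Gamma \circ f$ is $\Gamma$-calibrated.
    If $\Gamma$ is $K$-Lipschitz, then $\Gamma \circ f$ is $|\Y|K\alpha$-approximately $\Gamma$-calibrated.
    \item If $\alpha = 0$, then $f$ is decision calibrated for all losses that elicit $\Gamma$.
    For general $\alpha$, it is $C\,\E[\alpha(G)]$-approximately decision calibrated for those among them with $\sup_{\gamma \in \R} \sum_{y} |\ell(y,\gamma)| \le C$.
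\end{enumerate}
\end{theorem}
\begin{proof}
(a) On an event $G = \gamma$ of positive probability, $Q$ is a finite convex combination of forecasts in the convex set $\Gamma^{-1}(\gamma)$.
Hence $\Gamma(Q) = G$.
If $\alpha = 0$, then $P = Q$ and so $\Gamma(P) = G$.
If $\Gamma$ is $K$-Lipschitz, then
\[
    m(\Gamma(P), G) = m(\Gamma(P), \Gamma(Q)) \le K \|P - Q\|_1 \le |\Y| K \alpha(G).
\]

(b) Let $\ell$ elicit $\Gamma$.
The vector $\ell(\cdot, G)$ is a function of $G$, so conditioning on $G$ gives
\[
    \gap(\ell) = \E\big\langle e_Y - F,\, \ell(\cdot, G)\big\rangle = \E\big\langle P - Q,\, \ell(\cdot, G)\big\rangle.
\]
The last inner product vanishes if $\alpha = 0$.
Under the stated bound on $\ell$, its absolute value is at most $\|P-Q\|_\infty \|\ell(\cdot,G)\|_1 \le C\alpha(G)$.
\end{proof}

Theorems~\ref{thm:binary} and~\ref{thm:parent} together are the result described in the introduction.
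What follows goes beyond it.

\section{What about infinitely many forecast values?}
\label{sec:general}
If $F$ has no atoms, then $L$ has no jumps, and the overall bias does have to be controlled.
The bounds $0 \le Y \le 1$ suffice for this: a forecast near $0$ cannot be much too high, and a forecast near $1$ cannot be much too low.\footnote{A different collapse for binary outcomes, between calibration and uniformity of the probability integral transform, is due to \citet{gneiting2013}. Their proof also shows that a measure built from the residual vanishes.}

\begin{proposition}[Binary Equivalence for Arbitrary Predictors]
\label{prop:general}
Theorem~\ref{thm:binary} holds for every measurable $f \colon \X \to [0,1]$.
\end{proposition}
\begin{proof}
Put $R(q) \coloneqq \E[(Y - F)\ind{F \le q}]$ and $c \coloneqq R(1) = \E[Y - F]$.
The slope computation behind \eqref{eq:sawtooth} now gives
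\begin{equation}
\label{eq:general}
    L(q) = \E\big[(Y - F)(\ind{F \le q} - q)\big] = R(q) - cq.
\end{equation}
If $f$ is calibrated, then $R = 0$ and hence $L = 0$.

Conversely, let $L = 0$, that is, $R(q) = cq$ on $[0,1]$.
Since $-F \le Y - F \le 1 - F$, we have for $0 < q < 1$,
\begin{align*}
    cq &= \E\big[(Y - F)\ind{F \le q}\big] \ge -q \Pr(0 < F \le q),\\
    c(1-q) &= \E\big[(Y - F)\ind{F > q}\big] \le (1-q) \Pr(q < F < 1).
\end{align*}
Divide the first line by $q$ and let $q \downarrow 0$.
Divide the second by $1-q$ and let $q \uparrow 1$.
The events on the right decrease to the empty set, so $0 \le c \le 0$ and $R = 0$.
The finite Borel measures $A \mapsto \E[Y\ind{F \in A}]$ and $A \mapsto \E[F\ind{F \in A}]$ on $[0,1]$ thus have the same distribution function.
They are therefore equal, which means that $\E[Y \mid F] = F$.
\end{proof}

\section{Conclusion}
For binary outcomes and finitely many forecast values, the calibration errors $r_v$ and the errors $L(q)$ of the loss estimates determine each other.
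Formula~\eqref{eq:sawtooth} leads from the former to the latter, and reading off the initial value and the jumps leads back.
This one step replaces the two lemmas on overall unbiasedness, the case distinction between them, the lemma on threshold sets and the final comparison of thresholds.
It also identifies who notices a calibration error at a forecast value $v > 0$: the decision maker with threshold $v$, or those with thresholds just below it.

\appendix

\section{Simple Losses Are a Weaker Test than All Losses}
\label{app:weaker}
The loss $\ell(y,\gamma) = y$, which ignores the action, has as its gap the overall bias $c = \E[Y - F]$.
Any family containing it, such as the family of all bounded losses, tests the bias directly.
One might hope to reduce the simple losses to such a family through a bound $|c| \le K \sup_q |L(q)|$ with a universal constant $K$.
No such constant exists.

\begin{example}[Bias Much Larger than Every Gap of a Simple Loss]
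Fix $\epsilon \in (0,1)$ and put $\kappa \coloneqq 1/\ln(1/\epsilon)$.
Let $Y = 0$, and let $F$ have density $\kappa/v$ on $[\epsilon,1]$.
Then $R(q) = -\kappa \max(q - \epsilon, 0)$ and $c = -\kappa(1-\epsilon)$.
By \eqref{eq:general},
\[
    L(q) =
    \begin{cases}
        \kappa(1-\epsilon)q & \text{if } q \le \epsilon,\\
        \kappa\epsilon(1-q) & \text{if } q \ge \epsilon.
    \end{cases}
\]
Hence $\sup_q |L(q)| = \epsilon |c|$ with $c \ne 0$, and $\epsilon$ can be arbitrarily small.
\end{example}

\end{document}
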